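\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.25in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\Top}{Top}

\begin{document}

\title[Hierarchical Reservations: A Short Proof]{Deferred Acceptance with Hierarchical Reservations: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ayg\"un and Turhan study Indian affirmative action when horizontal reservations are nested, sub-quotas fit within the quota or capacity above them, and an applicant counts toward every type she holds. Their main theorem says that, with strict preferences and merit rankings, the cumulative offer mechanism under hierarchical choice rules is the only stable and strategy-proof mechanism that eliminates justified envy. We give a short proof, under the same assumptions, that relies on no outside result. A formula for the residual quotas gives the substitutes property. A single count on the intersection of two sets of offers gives both strategy-proofness and independence of the order of offers. We also recover their merit-optimality theorem and their extension in which vacant positions of one reserved category are reopened to all applicants.
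\end{abstract}

\maketitle

\section{Introduction}

Public jobs and university seats in India are subject to two layers of reservations. \textbf{Vertical} reservations divide an institution's positions among an open category and categories for Scheduled Castes (SC), Scheduled Tribes (ST), Other Backward Classes (OBC), and Economically Weaker Sections (EWS). Inside each of these, \textbf{horizontal} reservations promise a minimum number of positions to groups such as women or persons with disabilities. One horizontal group may lie inside another, as blind applicants lie among applicants with disabilities.

\citet{AT} analyze this system when any two horizontal groups are disjoint or nested and an admitted applicant counts toward all of her groups. Each vertical category selects by a \textbf{hierarchical choice rule}, an institution fills its categories one after another, and applicants rank pairs consisting of an institution and a category. Their main result (their Theorem~3) is that the cumulative offer mechanism is the unique mechanism that is stable, is strategy-proof, and eliminates justified envy.

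Their proof has several layers. It obtains the substitutes property by following two executions of the choice rule through three cases. It then checks quota monotonicity and applies a general theorem on sequential choice rules \citep{ATgs}. Independence of the order of offers is quoted from \citet{HKW}. Justified envy is handled through a double induction on five statements about observable offer processes.

This paper proves the theorem from the definitions (Theorem~\ref{thm:main} below), with uniqueness among all stable and strategy-proof mechanisms. Two observations make the proof short.

First, the number of positions that the hierarchical rule has available at each step is given by a formula, and that number can only fall when applicants are added. An applicant who is passed over in a small pool therefore faces weakly more rivals for weakly fewer positions in a larger one. This is the substitutes property (Proposition~\ref{prop:category}).

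Second, strategy-proofness takes one count (Proposition~\ref{prop:count}). Suppose that an applicant gets a better contract by misreporting. Stop the truthful process at the moment that contract is rejected, and keep only the offers that are also made in the manipulated process. From this smaller set of offers, the categories choose everyone who was held at that moment, and the manipulator as well. But fewer offers cannot fill more positions. The argument needs no optimal stable matching, no rural hospitals theorem, and no intermediate reports. It also shows that the order of offers is irrelevant.

Two further steps are borrowed, and both are proved here in full. Letting the categories choose independently is the completion idea of \citet{HK}, which \citet{ATgs} apply to sequential rules. The uniqueness argument follows \citet{HiKa17}.

Section~2 treats one vertical category, Section~3 one institution, and Section~4 the market. Section~5 adds soft reserves. Section~6 compares the proof with earlier ones, and Section~7 concludes. Appendix~A contains the whole proof of the main theorem. Appendix~B proves the two supplementary theorems, which the main proof does not use.

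\section{A Single Vertical Category}

Let $I$ be a finite set of individuals with a strict merit order $\succ$. Consider a category with $q$ positions.

\subsection{Horizontal Reservations}

Let $H$ be a finite set of horizontal types, and let $\rho(i)\subseteq H$ be the types of individual $i$. For $A\subseteq I$, write $A_h=\{i\in A: h\in\rho(i)\}$. Type $h$ has a quota $\kappa_h\in\mathbb{Z}_+$. Throughout the paper, types are \textbf{hierarchical}: for distinct $h$ and $h'$, either $I_h$ and $I_{h'}$ are disjoint or one strictly contains the other.\footnote{Types held by nobody are discarded. Types held by exactly the same individuals may be merged into one type with the largest of their quotas.} We say that $h'$ is \emph{below} $h$ if $I_{h'}\subsetneq I_h$.

It is convenient to treat the capacity as one more quota. Add a type $0$ that everyone holds, declare all other types to be below it, and put $\kappa_0=q$. The \emph{children} of $h$, denoted $\ch(h)$, are the maximal types below $h$. Distinct children of a type have no members in common. The following is Assumption~1 of \citet{AT}.

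\begin{assumption}\label{ass}
$\sum_{c\in\ch(h)}\kappa_c\le\kappa_h$ for every $h\in H\cup\{0\}$.
\end{assumption}

\subsection{Hierarchical Choice Rule}

List the types so that each comes after all types below it. In particular, $0$ comes last. Given a set of applicants $A\subseteq I$, perform one step for each type, in that order.

\medskip
\noindent\textbf{Step $h$.} As long as fewer than $\kappa_h$ members of $A_h$ have been selected in total, and some member of $A_h$ is unselected, select the unselected member of $A_h$ with the highest merit.
\medskip

The \textbf{hierarchical choice rule} returns the set $C(A)$ of all selected applicants.\footnote{\citet{AT} process the types in layers and then fill the remaining positions by merit. Types in one layer are disjoint, so they can be processed one at a time, and the final merit stage is Step~$0$. Thus $C$ is their rule $C^h$.}

\begin{proposition}\label{prop:category}
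Under Assumption~\ref{ass}, the following hold for all $A\subseteq A'\subseteq I$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|C(A)|=\min\{q,|A|\}$.
\item $C(A')\cap A\subseteq C(A)$.
\item If $i\in C(A)$, $j\in A\setminus C(A)$, and $\rho(i)\subseteq\rho(j)$, then $i\succ j$.
\end{enumerate}
\end{proposition}

Part (b) is the \emph{substitutes} property. Part (a) implies \emph{size monotonicity}, that is, $|C(A)|\le|C(A')|$. Any choice rule $G$ with these two properties is unaffected by the removal of rejected alternatives:
\begin{equation}\label{eq:irc}
G(A')\subseteq A\subseteq A'\quad\Longrightarrow\quad G(A)=G(A').
\end{equation}
Indeed, the first property gives $G(A')\subseteq G(A)$, and the second forces equality. This observation appears in \citet{AS}.

\subsection{Merit Optimality}

Let $\mathcal{F}(A)$ consist of the sets $B\subseteq A$ with $|B|=\min\{q,|A|\}$ and $|B_h|\ge\min\{\kappa_h,|A_h|\}$ for all $h\in H$. A set \emph{merit-dominates} a different set of the same size if, for every $k$, its $k$th best member is ranked at least as high as the $k$th best member of the other. The next statement is Theorem~1 of \citet{AT}.

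\begin{theorem}\label{thm:merit}
Under Assumption~\ref{ass}, $C(A)$ belongs to $\mathcal{F}(A)$ and merit-dominates every other member of $\mathcal{F}(A)$. Hence $C$ is the only rule that always selects an undominated member of $\mathcal{F}(A)$.
\end{theorem}

\section{An Institution and Its Choice Rules}

Let $V=\{o,SC,ST,OBC,EWS\}$ be the set of vertical categories. Every individual is eligible for the open category $o$ and for at most one other category. An institution $s$ has a strict merit order $\succ_s$. For each $v\in V$, it has a capacity $q_s^v$ and horizontal quotas, which define a hierarchical choice rule $C_s^v$.

A \emph{contract} with $s$ is a triple $(i,s,v)$ such that $i$ is eligible for $v$. Let $X_s$ be the set of these contracts. For $Y\subseteq X_s$, let $Y^v$ be the category-$v$ contracts in $Y$. They belong to distinct individuals, so we may apply $C_s^v$ to them. A \emph{matching} is a set of contracts in which no individual appears twice.

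The \textbf{aggregate choice rule} $\CC_s$ treats the categories in the order $o$, $SC$, $ST$, $OBC$, $EWS$. Given $Y\subseteq X_s$, category $v$ applies $C_s^v$ to those contracts in $Y^v$ whose individuals were not chosen by an earlier category. The union of the five choices is $\CC_s(Y)$.

We compare it with the rule under which the categories ignore one another:
\[
D_s(Y)=\bigcup_{v\in V}C_s^v(Y^v).
\]
This rule may choose an individual twice. The next result collects everything that the market analysis requires.

\begin{proposition}\label{prop:institution}
Suppose that Assumption~\ref{ass} holds in each category of $s$. Then the following hold for all $Y\subseteq Y'\subseteq X_s$.
\begin{enumerate}[label=\textup{(D\arabic*)}]
\item $D_s(Y')\cap Y\subseteq D_s(Y)$.
\item $|D_s(Y)|\le|D_s(Y')|$.
\item If $D_s(Y)$ is a matching, then $\CC_s(Y)=D_s(Y)$.
\item If $(i,s,v)\in D_s(Y)$, $(j,s,v)\in Y\setminus D_s(Y)$, and $\rho(i)\subseteq\rho(j)$, then $i\succ_s j$.
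\end{enumerate}
\end{proposition}

\section{Centralized Matching Market}

Let $S$ be a finite set of institutions and $X=\bigcup_{s\in S}X_s$. For $Y\subseteq X$, put
\[
\CC(Y)=\bigcup_{s\in S}\CC_s(Y\cap X_s),\qquad D(Y)=\bigcup_{s\in S}D_s(Y\cap X_s).
\]
The sets $X_s$ are disjoint, so (D1)--(D4) carry over to $\CC$ and $D$. In particular, $D$ satisfies \eqref{eq:irc}.

\subsection{Preferences, Matchings, and Mechanisms}

Individual $i$ has a strict preference $P_i$ over her contracts and the outside option $\emptyset$, with weak version $R_i$. All such preferences are allowed. A contract is \emph{acceptable} to her if she prefers it to $\emptyset$. For a matching $Y$, let $Y_i$ be her contract in $Y$, or $\emptyset$ if she has none.

\begin{definition}\label{def:stable}
A matching $Y$ is \textbf{stable} if (i) $Y_i\,R_i\,\emptyset$ for all $i$, (ii) $\CC(Y)=Y$, and (iii) it is not blocked. Here a nonempty matching $Z\subseteq X\setminus Y$ \emph{blocks} $Y$ if $Z\subseteq\CC(Y\cup Z)$ and $Z_i\,P_i\,Y_i$ for every $i$ who appears in $Z$.
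\end{definition}

Eligibility is built into $X$, and (ii) implies that all capacities are respected.

\begin{definition}
A matching $Y$ \textbf{eliminates justified envy} if, whenever $(i,s,v)\in Y$ and $(j,s,v)\,P_j\,Y_j$, either $i\succ_s j$ or $\rho(i)\not\subseteq\rho(j)$.
\end{definition}

A \emph{mechanism} $\psi$ assigns a matching to each preference profile $P$. It is stable, or eliminates justified envy, if $\psi(P)$ has that property at every $P$. It is \textbf{strategy-proof} if $\psi(P)_i\,R_i\,\psi(P_i',P_{-i})_i$ for all $P$, $i$, and $P_i'$.

\subsection{Cumulative Offer Mechanism}

Begin with an empty set $O$ of offers. As long as some individual has no contract in $\CC(O)$ and has an acceptable contract outside $O$, one such individual adds to $O$ her best contract outside $O$. When nobody can do so, the outcome is $\CC(O)$.

A \emph{run} is an execution of this process, with the proposers picked in any way. Its \emph{stages} are the successive values of $O$. Every run ends because $X$ is finite.

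\begin{proposition}\label{prop:run}
Suppose that Assumption~\ref{ass} holds in every category of every institution. At each stage $O$ of a run, $\CC(O)=D(O)$, and each contract in this set is the latest offer of its individual. In particular, the set is a matching.
\end{proposition}

The next proposition is the central step.

\begin{proposition}\label{prop:count}
Under the same assumption, let $Y$ be the outcome of any run at $P$, and let $Y'$ be the outcome of any run at $(P_i',P_{-i})$. Then $Y_i\,R_i\,Y_i'$.
\end{proposition}

Taking $P_i'=P_i$ and exchanging the two runs shows that all runs at $P$ have the same outcome. Denote it by $\Phi(P)$. The mechanism $\Phi$ is the \textbf{cumulative offer mechanism}. We can now state Theorem~3 of \citet{AT}.

\begin{theorem}\label{thm:main}
Suppose that horizontal types are hierarchical and that Assumption~\ref{ass} holds in every category of every institution. Then $\Phi$ is stable, is strategy-proof, and eliminates justified envy. Every stable and strategy-proof mechanism equals $\Phi$.
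\end{theorem}

\section{Extension: Soft Reserves}

\citet{AT} also allow vacant OBC positions to be filled at the end as open positions. We take this to mean that they are filled through open-category contracts. Thus the rule $\CC_s^+$ first selects $\CC_s(Y)$. If $e$ of the OBC positions are then vacant, it adds the $e$ highest-merit contracts in $Y^o$ whose individuals have not been chosen, or all of them if there are fewer than $e$. With this definition, the following is their Theorem~5.

\begin{theorem}\label{thm:soft}
Theorem~\ref{thm:main} remains true, under the same hypotheses, when $\CC_s^+$ replaces $\CC_s$ in the definitions of stability and of the cumulative offer mechanism.
\end{theorem}

\section{Relation to the Literature}

The model and the three theorems are due to \citet{AT}. Only the proofs are at issue here.

The shortest route to Theorem~\ref{thm:main} that we can assemble from earlier work has four parts. One proves the substitutes property for a category, passes to a completion \citep{HK,ATgs}, applies the incentive theorem of \citet{HM} as clarified by \citet{AS}, and obtains uniqueness from \citet{HiKa17}. The present proof keeps the second and fourth parts. The rule $D_s$ is that completion, and the use of a profile with the fewest acceptable contracts comes from Hirata and Kasuya. The savings are in the first and third parts.

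For the first part, \citet{AT} delete one applicant and track the difference between two executions of the rule. \citet{GKNR} use that method for a related rule with maximum quotas. Another approach goes through matroids. Laminar quotas were studied by \citet{Huang} and connected to matroids by \citet{FK}, and greedy choice in a matroid is both merit-optimal \citep{Gale} and substitutable \citep{Fleiner}. In that spirit, \citet{ATel} use matroid elongation to reprove the merit optimality of the rule of \citet{SY}, under which an applicant counts toward only one type. A matroid proof must construct the matroid and identify the given rule with the greedy one. Formula~\eqref{eq:quota} below removes the need for either method.

For the third part, strategy-proofness of the deferred acceptance algorithm of \citet{GS} goes back to \citet{DF} and \citet{Roth}. \citet{GHT} give a proof from first principles through menus. For substitutable and size monotone rules, \citet{HM} establish an applicant-optimal stable matching, prove a rural hospitals theorem, and then compare outcomes across modified reports. Order independence for cumulative offers is studied by \citet{HiKa14} and \citet{HKW}. Proposition~\ref{prop:count} does the work of all these results in the present model. Its ingredients are familiar. Intersecting two sets of offers resembles Conway's lattice operation on stable matchings \citep[see][]{Knuth}, and counting by size monotonicity is the usual way to prove the rural hospitals theorem \citep{Alkan,Fleiner,HM}. The shortcut is to apply them to an unfinished run, at a moment when the manipulator holds nothing. We do not know of an earlier proof in this form.

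\section{Conclusion}

The characterization of the cumulative offer mechanism under hierarchical reservations rests on the four properties (D1)--(D4). The hierarchy and Assumption~\ref{ass} are used only to verify them. The same proof therefore applies to any other reservation policy for which these properties can be checked, as the case of soft reserves illustrates.

\section*{APPENDIX A}

\begin{proof}[Proof of Proposition~\ref{prop:category}]
Let $E_h$ be the set of members of $A_h$ selected by the end of Step~$h$. An earlier step can select a member of $A_h$ only if its type is a child of $h$ or is below such a child. So the members of $A_h$ selected before Step~$h$ form the disjoint union of the sets $E_c$, $c\in\ch(h)$. By induction along the steps, Step~$h$ has $r_h(A)$ positions to fill, where
\begin{equation}\label{eq:quota}
r_h(A)=\kappa_h-\sum_{c\in\ch(h)}\min\{\kappa_c,|A_c|\},
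\qquad\text{and}\qquad
|E_h|=\min\{\kappa_h,|A_h|\}.
\end{equation}
Indeed, the second equality for the children gives the first for $h$, with $r_h(A)\ge0$ by Assumption~\ref{ass}. Step~$h$ then raises the count to $\kappa_h$ or exhausts $A_h$, which gives the second equality for $h$. The case $h=0$ is (a).

For (b), we show by induction that, after each step, an applicant in $A$ who is unselected in the computation of $C(A)$ is also unselected in that of $C(A')$. Let $i\in A$ be unselected after Step~$h$ for $A$. By induction she is unselected before Step~$h$ for $A'$, and we may assume that she has type $h$. For $A$, Step~$h$ selected $r_h(A)$ applicants who outrank her. By induction, all of them are available at Step~$h$ for $A'$. Since $r_h(A')\le r_h(A)$ by \eqref{eq:quota}, she is passed over again.

For (c), applicant $j$ was eligible and unselected at the step that selected $i$.
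\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:institution}]
Properties (D1), (D2), and (D4) follow from Proposition~\ref{prop:category}, one category at a time. For (D3), suppose inductively that the categories before $v$ choose the same contracts under $\CC_s$ as under $D_s$. A contract withheld from category $v$ then belongs to an individual who has a contract of another category in $D_s(Y)$. Since $D_s(Y)$ is a matching, the withheld contract is not in $C_s^v(Y^v)$. By \eqref{eq:irc}, category $v$ still chooses $C_s^v(Y^v)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
The claim holds at the empty stage. Suppose that it holds at $O$ and that $i$ now offers $x$. Then $i$ has no contract in $\CC(O)=D(O)$, and (D1) gives $D(O\cup\{x\})\subseteq D(O)\cup\{x\}$. So $D(O\cup\{x\})$ consists of latest offers. It is therefore a matching, and it equals $\CC(O\cup\{x\})$ by (D3).
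\end{proof}

Individuals offer acceptable contracts in decreasing order of reported preference, and anyone who ends up unmatched has offered all of them. Hence, if a run has final stage $W$ and outcome $Y$, then
\begin{equation}\label{eq:final}
\text{$W$ contains every contract that an individual $j$ ranks above $Y_j$.}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Put $x=Y_i'$, and suppose that $x\,P_i\,Y_i$. Since $Y_i\,R_i\,\emptyset$, $x$ is a contract. By \eqref{eq:final}, it is offered in the first run, and it is not in the outcome of that run. Let $T$ be the earliest stage of the first run with $x\in T\setminus D(T)$. Individual $i$ makes no offer while $x$ is held, so $x$ is her latest offer at $T$. By Proposition~\ref{prop:run}, she has no contract in $D(T)$.

Let $W$ be the final stage of the second run, so that $Y'=D(W)$. Two applications of (D1) give
\[
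D(T\cap W)\ \supseteq\ \bigl(D(T)\cap W\bigr)\cup\bigl(Y'\cap T\bigr).
\]
The right side contains $i$'s contract $x$. It also contains a contract of every individual $j$ who has a contract $y\in D(T)$. This is clear if $y\in W$. Suppose that $y\notin W$. Since $j\ne i$, she reports $P_j$ in both runs, and \eqref{eq:final} gives $Y_j'\,P_j\,y\,P_j\,\emptyset$. So she offered $Y_j'$ before $y$ in the first run, and $Y_j'\in Y'\cap T$.

As $D(T)$ is a matching in which $i$ does not appear, $|D(T\cap W)|\ge|D(T)|+1$. This contradicts (D2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Strategy-proofness is Proposition~\ref{prop:count}. For the next two parts, let $W$ be the final stage of a run at $P$, and let $Y=D(W)=\Phi(P)$.

\medskip\noindent\textit{Stability.}
The set $Y$ is a matching of acceptable contracts. Let $Z$ be any set of contracts that their individuals prefer to their assignments in $Y$. Then $Y\subseteq Y\cup Z\subseteq W$ by \eqref{eq:final}. So $D(Y\cup Z)=Y$ by \eqref{eq:irc}, and $\CC(Y\cup Z)=Y$ by (D3). For empty $Z$ this is condition (ii) of Definition~\ref{def:stable}. For nonempty $Z$ it shows that $Z$ does not block $Y$.

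\medskip\noindent\textit{Justified envy.}
If $(i,s,v)\in Y$ and $(j,s,v)\,P_j\,Y_j$, then $(j,s,v)\in W\setminus D(W)$ by \eqref{eq:final}. By (D4), $i\succ_s j$ or $\rho(i)\not\subseteq\rho(j)$.

\medskip\noindent\textit{Uniqueness.}
Suppose that $\psi$ and $\psi'$ are distinct stable and strategy-proof mechanisms. Among the profiles at which they differ, choose $P$ with the smallest total number of acceptable contracts. Now write $Y=\psi(P)$ and $Y'=\psi'(P)$.

Take any $i$ with $Y_i\ne Y_i'$. By symmetry, let her prefer $x=Y_i$, which is then an acceptable contract. Suppose that she reports $x$ as her only acceptable contract. Mechanism $\psi$ still gives her $x$, since otherwise an individual with that preference would gain by reporting $P_i$. Mechanism $\psi'$ does not give her $x$, since otherwise the report would be profitable at $P$. So the mechanisms still differ. By minimality, $x$ was already her only acceptable contract, and hence $Y_i'=\emptyset$.

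It follows that $U=Y\cup Y'$ is a matching. By (D3), $\CC$ and $D$ agree on all subsets of $U$. Suppose that $z\in D(U)\setminus Y$. Then $z\in Y'$, so its individual finds it acceptable and is unmatched in $Y$. Moreover, $z\in D(Y\cup\{z\})=\CC(Y\cup\{z\})$ by (D1). So $\{z\}$ blocks $Y$, which is impossible. Thus $D(U)\subseteq Y\subseteq U$, and \eqref{eq:irc} gives $D(U)=D(Y)=\CC(Y)=Y$. In the same way $D(U)=Y'$, contradicting $Y\ne Y'$.
\end{proof}

\section*{APPENDIX B}

\begin{proof}[Proof of Theorem~\ref{thm:merit}]
Let $E_h$ be as in the proof of Proposition~\ref{prop:category}. By \eqref{eq:quota}, $C(A)\in\mathcal{F}(A)$. Fix $B\in\mathcal{F}(A)$ and $a\in A$, and let $L$ consist of $a$ and everyone ranked below $a$. We show by induction along the steps that $|E_h\cap L|\le|B_h\cap L|$. If Step~$h$ selects nobody from $L$, then
\[
|E_h\cap L|=\sum_{c\in\ch(h)}|E_c\cap L|\le\sum_{c\in\ch(h)}|B_c\cap L|\le|B_h\cap L|.
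\]
Otherwise $A_h\setminus L\subseteq E_h$, because the step selects in merit order. Since $|E_h|\le|B_h|$ by \eqref{eq:quota},
\[
|E_h\cap L|=|E_h|-|A_h\setminus L|\le|B_h|-|B_h\setminus L|=|B_h\cap L|.
\]
For $h=0$ we obtain $|C(A)\cap L|\le|B\cap L|$, and hence $|B\setminus L|\le|C(A)\setminus L|$. Take $a$ to be the $k$th best member of $C(A)$. Then at most $k-1$ members of $B$ outrank $a$, as required. The last assertion follows because no two sets dominate each other.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
The proofs of Propositions~\ref{prop:run} and~\ref{prop:count} and of Theorem~\ref{thm:main} use the choice rules only through (D1)--(D4). So it suffices to find a rule $D_s^+$ that has these properties relative to $\CC_s^+$. For $Y\subseteq X_s$, put
\[
b(Y)=\min\{q_s^{OBC},|Y^{OBC}|\},\qquad e(Y)=q_s^{OBC}-b(Y),\qquad Q(Y)=Y^o\setminus D_s(Y).
\]
Let $D_s^+(Y)=D_s(Y)\cup\Top_{e(Y)}Q(Y)$, where $\Top_e$ takes the $e$ highest-merit contracts of a set, or all of them if there are fewer.

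(D1) As $Y$ grows, contracts rejected by $D_s$ stay rejected by $D_s$. Thus $Q(Y)$ weakly grows, while $e(Y)$ weakly falls. A contract of $Q(Y)$ outside $\Top_{e(Y)}Q(Y)$ therefore stays outside it.

(D2) The number of open and OBC contracts in $D_s^+(Y)$ is
\[
b(Y)+\min\{|Y^o|,\ q_s^o+e(Y)\}=\min\{|Y^o|+b(Y),\ q_s^o+q_s^{OBC}\},
\]
which is nondecreasing in $Y$. The other categories are as before.

(D3) If $D_s^+(Y)$ is a matching, so is $D_s(Y)$. Then $\CC_s(Y)=D_s(Y)$, and $e(Y)$ of the OBC positions are vacant. The last stage of $\CC_s^+$ considers those contracts of $Q(Y)$ whose individuals do not appear in $D_s(Y)$. Because $D_s^+(Y)$ is a matching, these include all of $\Top_{e(Y)}Q(Y)$. So the last stage chooses exactly that set.

(D4) If the chosen contract lies in $D_s(Y)$, apply (D4) for $D_s$. Otherwise both contracts lie in $Q(Y)$, where selection is by merit alone.
\end{proof}

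\begin{thebibliography}{99}

\bibitem[Alkan(2002)]{Alkan}
Alkan, A. (2002). A class of multipartner matching markets with a strong lattice structure. \emph{Economic Theory} 19, 737--746.

\bibitem[Ayg\"un and S\"onmez(2013)]{AS}
Ayg\"un, O., and T. S\"onmez (2013). Matching with contracts: Comment. \emph{American Economic Review} 103, 2050--2051.

\bibitem[Ayg\"un and Turhan(2023)]{ATgs}
Ayg\"un, O., and B. Turhan (2023). Matching with generalized sequential choice rules. arXiv:2310.02660.

\bibitem[Ayg\"un and Turhan(2026a)]{AT}
Ayg\"un, O., and B. Turhan (2026a). Affirmative action in India with hierarchical reservations. arXiv:2602.09189.

\bibitem[Ayg\"un and Turhan(2026b)]{ATel}
Ayg\"un, O., and B. Turhan (2026b). Merit-optimality via matroid elongation. arXiv:2611.39883.

\bibitem[Dubins and Freedman(1981)]{DF}
Dubins, L. E., and D. A. Freedman (1981). Machiavelli and the Gale--Shapley algorithm. \emph{American Mathematical Monthly} 88, 485--494.

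\bibitem[Fleiner(2003)]{Fleiner}
Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. \emph{Mathematics of Operations Research} 28, 103--126.

\bibitem[Fleiner and Kamiyama(2012)]{FK}
Fleiner, T., and N. Kamiyama (2012). A matroid approach to stable matchings with lower quotas. \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Gale(1968)]{Gale}
Gale, D. (1968). Optimal assignments in an ordered set: An application of matroid theory. \emph{Journal of Combinatorial Theory} 4, 176--180.

\bibitem[Gale and Shapley(1962)]{GS}
Gale, D., and L. S. Shapley (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly} 69, 9--15.

\bibitem[Gonczarowski et~al.(2022)]{GHT}
Gonczarowski, Y. A., O. Heffetz, and C. Thomas (2022). Strategyproofness-exposing descriptions of matching mechanisms. arXiv:2209.13148.

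\bibitem[Gonczarowski et~al.(2020)]{GKNR}
Gonczarowski, Y. A., L. Kovalio, N. Nisan, and A. Romm (2020). Matching for the Israeli ``Mechinot'' gap-year programs: Handling rich diversity requirements. arXiv:1905.00364.

\bibitem[Hatfield and Kominers(2015)]{HK}
Hatfield, J. W., and S. D. Kominers (2015). Hidden substitutes. \emph{Proceedings of the Sixteenth ACM Conference on Economics and Computation}.

\bibitem[Hatfield et~al.(2021)]{HKW}
Hatfield, J. W., S. D. Kominers, and A. Westkamp (2021). Stability, strategy-proofness, and cumulative offer mechanisms. \emph{Review of Economic Studies} 88, 1457--1502.

\bibitem[Hatfield and Milgrom(2005)]{HM}
Hatfield, J. W., and P. R. Milgrom (2005). Matching with contracts. \emph{American Economic Review} 95, 913--935.

\bibitem[Hirata and Kasuya(2014)]{HiKa14}
Hirata, D., and Y. Kasuya (2014). Cumulative offer process is order-independent. \emph{Economics Letters} 124, 37--40.

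\bibitem[Hirata and Kasuya(2017)]{HiKa17}
Hirata, D., and Y. Kasuya (2017). On stable and strategy-proof rules in matching markets with contracts. \emph{Journal of Economic Theory} 168, 27--43.

\bibitem[Huang(2010)]{Huang}
Huang, C.-C. (2010). Classified stable matching. \emph{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}.

\bibitem[Knuth(1976)]{Knuth}
Knuth, D. E. (1976). \emph{Mariages stables}. Les Presses de l'Universit\'e de Montr\'eal.

\bibitem[Roth(1982)]{Roth}
Roth, A. E. (1982). The economics of matching: Stability and incentives. \emph{Mathematics of Operations Research} 7, 617--628.

\bibitem[S\"onmez and Yenmez(2022)]{SY}
S\"onmez, T., and M. B. Yenmez (2022). Affirmative action in India via vertical, horizontal, and overlapping reservations. \emph{Econometrica} 90, 1143--1176.

\end{thebibliography}

\end{document}
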